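# Minimax Rates for Direct and Indirect Treatment Effects with Semi-Competing Risks under an Arbitrary Inspection Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** With semi-competing risks, the effect of a treatment on death splits into a direct part and a part that passes through a non-terminal event. Deng, Wang and Zhou identified and estimated both parts when the time of the non-terminal event is recorded. We remove this requirement. The non-terminal event is assessed on an arbitrary random schedule, ranging from one visit to continuous monitoring, and its status at death need not be known. We give a necessary and sufficient condition on the schedule for identification. For bounded hazards with no smoothness, we determine the minimax risk up to constants for every schedule and sample size, and construct one estimator that attains it. We also characterize the schedules that permit the parametric rate, and show that the estimator is asymptotically normal for all of them. One uniformly timed visit per subject gives the rate $m^{-1/2}$, whereas $J$ equally spaced common visits give $m^{-1/2}+J^{-1}$.

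**Keywords:** Causal inference; Illness–death model; Interval censoring; Mediation; Minimax rate.

## 1 Introduction

In semi-competing risks data, a terminal event such as death ends the observation of a non-terminal event such as relapse, while follow-up for death continues after relapse (Fine et al., 2001). The two events are usually measured differently. The date of death is known, but relapse is found at an examination. A patient who was well at the last examination may also have relapsed unnoticed before dying.

Huang (2021) defined natural direct and indirect effects for such data by holding the prevalence of the non-terminal event fixed. Deng et al. (2024a) moved these effects to the cumulative incidence scale and proposed a second decomposition that holds the hazard fixed. Their Theorems 1 and 2 give identification formulas and asymptotically normal estimators. Related work adds covariates, multiple robustness and several intermediate events (Deng et al., 2023, 2026; Breum et al., 2024). All these estimators use the transition times, subject only to right censoring. Deng et al. (2024b) list identification and asymptotic theory for an interval-censored intermediate event as an open question.

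Likelihood methods exist for interval-censored illness–death models (Joly et al., 2002; Frydman and Szarek, 2009; Gomon and Putter, 2024), but these papers give no rates for mediation effects. For a single interval-censored time, smooth functionals can be estimated at the parametric rate under conditions on the visit density (Geskus and Groeneboom, 1999). Polyanskiy and Wu (2019) characterize the minimax rates of linear functionals, with one or two visits, by a modulus of continuity. Our estimands are nonlinear in the laws of two arms. They also require deaths to be apportioned between two transitions that the data do not distinguish.

In this article, we extend both theorems of Deng et al. (2024a) to every inspection schedule that is independent of the events. Their setting is the schedule that covers the whole study period. We show that the minimax risk is the sum of two quantities determined by the schedule. One measures how well the visits determine the prevalence of illness, and the other how early ill subjects are found. To our knowledge, neither this rate nor the resulting conditions for identification and for the parametric rate were known. The estimator uses minimax linear weights (Donoho, 1994) to correct a pilot estimate, in the manner of Hirshberg and Wager (2021), together with sample splitting (Schick, 1986).

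## 2 Framework and notations

Consider a randomized trial on $[0,\tau]$ with $m\ge3$ independent subjects in each arm $Z\in\{0,1\}$. Let $T_1$ be the time of the non-terminal event (illness), with $T_1=\infty$ if death comes first. Let $T_2$ be the time of death and $C$ the censoring time. Put $X=T_2\wedge C$ and $\delta=I\{T_2\le C\}$. We fix $t\in(0,\tau]$.

**Assumption 1 (Markovness and random censoring).** Given $Z=z$, the events follow a Markov illness–death process that starts in the healthy state and is independent of $C$. The hazards of illness, death without illness and death after illness are integrable functions $\lambda_*(s;z)$, $\lambda_0(s;z)$ and $\lambda_1(s;z)$ on $[0,\tau]$.

Write $\Lambda_*,\Lambda_0,\Lambda_1$ for the cumulative hazards and $w_z(s)=P(T_1\le s\mid T_2>s,Z=z)$ for the prevalence. Let $F(t;z_1,z_2)$ be the counterfactual cumulative incidence of death when illness is governed by treatment $z_1$ and death by treatment $z_2$. Under their causal assumptions, Deng et al. (2024a) obtain

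$$
F(t;z_1,z_2)=1-\exp\Big[-\int_0^t\{(1-w_{z_1})\,d\Lambda_0(\cdot\,;z_2)+w_{z_1}\,d\Lambda_1(\cdot\,;z_2)\}\Big] \tag{1}
$$

for Decomposition 1, which controls the prevalence. For Decomposition 2, which controls the hazard, they obtain

$$
F(t;z_1,z_2)=1-p(t)-\int_0^t p(s)\,e^{\Lambda_1(s;z_2)-\Lambda_1(t;z_2)}\,d\Lambda_*(s;z_1),\qquad p(s)=e^{-\Lambda_*(s;z_1)-\Lambda_0(s;z_2)}. \tag{2}
$$

The causal assumptions do not depend on how illness is detected, so we take (1) and (2) as our estimands. Every result below holds for both. The natural direct and indirect effects are

$$
\Delta_{\rm DE}(t)=F(t;0,1)-F(t;0,0),\qquad \Delta_{\rm IE}(t)=F(t;1,1)-F(t;0,1).
$$

Throughout, $\theta$ denotes any one of $F(t;0,1)$, $F(t;1,0)$, $\Delta_{\rm DE}(t)$ and $\Delta_{\rm IE}(t)$.

**Assumption 2 (Inspection schedule).** Each subject is assigned a random set $\mathcal V\subset[0,\tau]$, independent of $(Z,T_1,T_2,C)$. It contains $0$ and is a finite union of points and closed intervals. We observe $Z$, $\mathcal V$, the pair $(X,\delta)$ up to time $\tau$, and $I\{T_1\le v\}$ for every $v\in\mathcal V$ with $v<X$.

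The law of $\mathcal V$ is unrestricted and may be unknown. The choice $\mathcal V=[0,\tau]$ gives the data of Deng et al. (2024a).

**Assumption 3 (Positivity).** $P(C>\tau\mid Z)>0$, and for each $s$, $\Lambda_*(s;0)>0$ if and only if $\Lambda_*(s;1)>0$.

For rates we use a quantitative version. Fix a known constant $B\ge4$.

**Assumption 4 (Bounded hazards).** On $[0,\tau]$, the three transition hazards and the censoring hazard are measurable and at most $B$, and $\lambda_*\ge1/B$.

Let $\mathcal P$ be the class of event and censoring laws satisfying Assumptions 1 and 4. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(B,t,\tau)$. In statements about a fixed schedule law, they may also depend on that law.

The *support* $\mathcal S$ of the schedule is the set of times all of whose neighborhoods meet $\mathcal V$ with positive probability. A *gap* is a connected component $(v,v')$ of $(0,\max\mathcal V)\setminus\mathcal V$. For a Lipschitz function $f$ on $[0,\tau]$, define

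$$
\mathcal I(f)=E\Big[\int_{\mathcal V}f'(s)^2\,ds+\sum_{\text{gaps }(v,v')}\frac{\{f(v')-f(v)\}^2}{v'-v}\Big],
$$

and let $\mathcal F_m=\{f: f(0)=0,\ |f'|\le1,\ \mathcal I(f)\le1/m\}$. Let $L(s)=\sup\{v\in\mathcal V:v<s\}$ be the last inspection before $s$, and put $\ell(s)=E\,L(s)$. The two quantities that govern the risk are

$$
\rho_m=\sup_{f\in\mathcal F_m}\int_0^t|f(s)|\,ds,\qquad 
\kappa_m=\Big\{\int_0^t\frac{s^3}{1+m\,s\,\ell(s)}\,ds\Big\}^{1/2}. \tag{3}
$$

## 3 Natural direct and indirect effects

### 3.1 Identification

**Theorem 1.** *Under Assumptions 1–3, if $[0,t]\subset\mathcal S$, then $F(t;z_1,z_2)$ is identifiable for all $z_1,z_2$. If $[0,t]\not\subset\mathcal S$, then $\theta$ is not identifiable, even within $\mathcal P$.*

For estimation we need a representation that avoids $d\Lambda_*$. Let $U=T_1\wedge X$. The indicator $I\{U>v\}$ is known for every $v\in\mathcal V$, including scheduled times after exit. Define

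$$
x_z(s)=P(U>s\mid Z=z),\qquad y_z(s)=P(X>s\mid Z=z).
$$

Let $D_z(s)$ and $Q_z(s)$ be the probabilities in arm $z$ of an observed death and an observed censoring by time $s$. Let $\Gamma_z$ be the cumulative censoring hazard. Abbreviate $\Lambda_j(\cdot\,;z)$ to $\Lambda_{jz}$. Since $dD_z=x_z\,d\Lambda_{0z}+(y_z-x_z)\,d\Lambda_{1z}$, we have

$$
\begin{aligned}
dy_z&=-dD_z-dQ_z, & d\Lambda_{0z}&=\{dD_z-(y_z-x_z)\,d\Lambda_{1z}\}/x_z,\\
d\Gamma_z&=dQ_z/y_z, & dF&=p\,d\Lambda_{0z_2}+(1-F-p)\,d\Lambda_{1z_2}.
\end{aligned} \tag{4}
$$

Here $p=(1-F)x_{z_1}/y_{z_1}$ for Decomposition 1, and $p=x_{z_1}\exp(\Gamma_{z_1}+\Lambda_{0z_1}-\Lambda_{0z_2})$ for Decomposition 2. The last equation is the derivative of (1) or (2).

Let $\xi$ collect $(y_z,\Gamma_z,\Lambda_{0z})_{z=0,1}$ and $F$. Let $x=(x_0,x_1)$, and let $H_1,\dots,H_6$ be the *drivers* $(D_z,Q_z,\Lambda_{1z})_{z=0,1}$. Then (4) has the form

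$$
d\xi(s)=\sum_{k=1}^6\varphi_k\{\xi(s^-),x(s)\}\,dH_k(s), \tag{5}
$$

with $y_z(0)=1$ and the other coordinates starting at zero.

Over $\mathcal P$, the paths $(\xi,x)$ stay in a known compact box on which $x_z,y_z\ge e^{-3B\tau}$. We multiply each $\varphi_k$ by a fixed smooth function that equals one near this box and has compact support in $\{x_z,y_z>0\}$. This leaves the true solution unchanged and makes $\varphi_k$ and its derivatives bounded. Write $\Psi(H,x)$ for the $F$-coordinate at time $t$ of the solution of (5). At the true inputs, $\Psi(H,x)=F(t;z_1,z_2)$.

### 3.2 Estimation and the minimax rate

Let $\mathbb H_{\mathcal V}\subset L^2[0,\tau]$ consist of the functions that are constant on each gap and vanish after $\max\mathcal V$. We extend them by zero beyond $\tau$. For $\alpha\in\mathbb H_{\mathcal V}$, the value $\alpha(U)$ is observed.

Given $n$ subjects from one arm and $\psi\in L^2[0,\tau]$, define

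$$
\mathcal N(\psi)^2=\min_{\alpha_i\in\mathbb H_{\mathcal V_i}}\Big\{\|\psi-\bar\alpha\|_1^2+\frac1{n^2}\sum_{i=1}^n\|\alpha_i\|_2^2\Big\},\qquad \bar\alpha=\frac1n\sum_{i=1}^n\alpha_i. \tag{6}
$$

The objective is continuous and strongly convex, so it has a unique minimizer $(\widehat\alpha_i)$. The statistic $W_z(\psi)=n^{-1}\sum_i\widehat\alpha_i(U_i)$ estimates $\langle\psi,u_z\rangle=\int_0^\tau\psi u_z$, where $u_z=-x_z'$ is the density of $U$ in arm $z$.

Split each arm into three folds of size $n=\lfloor m/3\rfloor$.

1. **Drivers.** From fold 1, estimate $D_z$ and $Q_z$ by empirical proportions. Let $Y_i(s)=I\{T_{1i}<L_i(s),X_i\ge s\}$ indicate that subject $i$ is at risk and known to be ill. Let $N_i$ count observed death while $Y_i=1$. With $\overline Y,\overline N$ denoting sums within the arm, put
$$
d\widehat\Lambda_{1z}(s)=\frac{d\overline N(s)}{\overline Y(s)+1/s}.
$$

2. **Pilot.** From fold 2, compute $1-W_z(1_{[0,s]})$ at $s=jt/n$, $0\le j<n$, and extend it as a right-continuous step function. Let $\widetilde x_z$ be its projection in $L^2[0,t]$ onto the $3B$-Lipschitz functions.

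3. **Correction.** With the drivers $\widehat H$, equation (5) is a finite recursion. Let $\widehat\mu_z$ be the signed measure whose mass at each jump time $s\le t$ is $\partial\Psi(\widehat H,x)/\partial x_z(s)$, evaluated at $x=\widetilde x$. Put $\widehat\psi_z(s)=\widehat\mu_z([s,t])$ for $s\le t$, and zero afterwards. With $W_z$ computed from fold 3, form
$$
\Psi(\widehat H,\widetilde x)+\sum_{z=0}^1\Big\{\int(1-\widetilde x_z)\,d\widehat\mu_z-W_z(\widehat\psi_z)\Big\}. \tag{7}
$$

Truncate (7) to $[-1,2]$ and average over the three cyclic orderings of the folds. This defines $\widehat F(t;z_1,z_2)$, and $\widehat\theta$ is the corresponding value or difference.

**Theorem 2.** *There are constants $c_1,c_2>0$, depending only on $(B,t,\tau)$, such that for every $m\ge3$ and every schedule law satisfying Assumption 2,*

$$
c_1(\rho_m+\kappa_m)\le\inf_{\check\theta}\sup_{\mathcal P}E|\check\theta-\theta|\le\sup_{\mathcal P}E|\widehat\theta-\theta|\le c_2(\rho_m+\kappa_m).
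$$

*The infimum is over all estimators, including those that know the schedule law.*

### 3.3 The parametric rate and asymptotic normality

**Theorem 3.** *Fix the schedule law. The minimax risk in Theorem 2 is $O(m^{-1/2})$ if and only if both of the following hold.*

*(a) For some $c<\infty$, $\int_0^t|f|\le c\,\mathcal I(f)^{1/2}$ for all Lipschitz $f$ with $f(0)=0$.*

*(b) $\int_0^t s^2/\ell(s)\,ds<\infty$.*

*In this case, at every law in $\mathcal P$,*

$$
\widehat F(t;z_1,z_2)-F(t;z_1,z_2)=\frac1m\sum_{i=1}^{2m}\chi_{Z_i}(O_i)+o_p(m^{-1/2}),
$$

*where $O_i$ is the record of subject $i$, and $\chi_z$, given in (S8), has mean zero and finite variance in arm $z$. Hence the estimated incidences and effects are jointly asymptotically normal at any finite set of times in $(0,t]$.*

When the limiting variance is positive, one may compute $\widehat\theta$ on a fixed number of disjoint, equally sized subsamples. Student's interval based on these values then has asymptotically correct coverage (cf. Ibragimov and Müller, 2010).

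**Corollary 1.**

*(i) Continuous monitoring satisfies (a) and (b).*

*(ii) Let $\mathcal V=\{0,V\}$, where $V$ has density $g$ on $(0,\tau)$. Then (a) is equivalent to $\int_0^t s/g(s)\,ds<\infty$. If $g(s)\asymp s^\gamma$ with $\gamma\ge0$, the minimax risk has order*

$$
m^{-1/2}\quad(\gamma<1),\qquad (\log m/m)^{1/2}\quad(\gamma=1),\qquad m^{-2/(\gamma+3)}\quad(\gamma>1).
$$

*(iii) For $\mathcal V=\{j\tau/J:0\le j\le J\}$, the minimax risk has order $m^{-1/2}+J^{-1}$, uniformly in $m$ and $J$. No schedule confined to $J$ fixed dates after entry has a smaller order.*

**Remark 1.** With one uniformly distributed visit, $\Lambda_*(s;z)$ cannot be estimated faster than $m^{-1/3}$ at an interior time $s$; see Appendix D. Theorem 3 therefore cannot be obtained by applying the delta method to root-$m$ estimates of the three cumulative hazards, as is done for exact times.

## 4 Discussion

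For mediation analysis, the spread of visit times across subjects can matter more than the number of visits per subject. A common calendar needs on the order of $m^{1/2}$ visits to reach the rate given by one uniformly randomized visit.

Neither term in (3) can be dropped. For a common grid with $1\ll J\ll m^{1/2}$, the term $\rho_m$ dominates. For one visit with $1<\gamma<2$, condition (a) holds and the slow rate comes entirely from $\kappa_m$. In that design, too few subjects are diagnosed early to separate early deaths with illness from early deaths without it.

The results have limits. Theorems 2 and 3 use Assumption 4, which Deng et al. (2024a) do not impose. The schedule must be independent of the events and recorded in full, so visits prompted by symptoms are excluded. We establish optimal rates and finite-dimensional normal limits, but not semiparametric efficiency or simultaneous bands. The estimator has not been studied numerically.

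## References

Breum, M. S., Munch, A., Gerds, T. A., and Martinussen, T. (2024). Estimation of separable direct and indirect effects in a continuous-time illness-death model. *Lifetime Data Analysis*, 30, 143–180.

Deng, Y., Wang, Y., Zhan, X., and Zhou, X.-H. (2023). Separable pathway effects of semi-competing risks using multi-state models. arXiv:2306.15947.

Deng, Y., Wang, Y., and Zhou, X.-H. (2024a). Direct and indirect treatment effects in the presence of semi-competing risks. *Biometrics*, 80. arXiv:2309.01721.

Deng, Y., Wang, R., Zhang, T., and Zhan, X. (2024b). Randomized interventional effects in semicompeting risks, with application to a hematopoietic cell transplantation study. arXiv:2412.06114.

Deng, Y., Wei, H., Zeng, D., Song, R., and Zhou, X.-H. (2026). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

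Fine, J. P., Jiang, H., and Chappell, R. (2001). On semi-competing risks data. *Biometrika*, 88, 907–919.

Frydman, H. and Szarek, M. (2009). Nonparametric estimation in a Markov "illness–death" process from interval censored observations with missing intermediate transition status. *Biometrics*, 65, 143–151.

Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Annals of Statistics*, 27, 627–674.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics*, 18, 1501–1555.

Gomon, D. and Putter, H. (2024). Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops. arXiv:2409.07176.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49, 3206–3227.

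Huang, Y.-T. (2021). Causal mediation of semicompeting risks. *Biometrics*, 77, 1143–1154.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28, 453–468.

Joly, P., Commenges, D., Helmer, C., and Letenneur, L. (2002). A penalized likelihood approach for an illness–death model with interval-censored data: application to age-specific incidence of dementia. *Biostatistics*, 3, 433–443.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14, 1139–1151.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

# Appendix

## A Proof of Theorem 1

Since $P(X>\tau\mid Z)>0$, the laws of $T_2$ and $C$ on $[0,\tau]$ are identified from $(X,\delta)$. For $v\le s\le\tau$, put

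$$
K_z(v,s)=P(T_1\le v,T_2>s\mid Z=z)=K_z(v,v)\,e^{\Lambda_1(v;z)-\Lambda_1(s;z)}.
$$

For $v\in\mathcal V$, the event $\{T_1\le v,X>s\}$ is observed. Its probability given $\mathcal V$ and $Z=z$ is $K_z(v,s)P(C>s\mid Z=z)$.

Suppose two models give the same observed law. The set of $v$ at which their functions $K_z(v,\cdot)$ differ is relatively open, by continuity, and is almost surely missed by $\mathcal V$. It is therefore disjoint from $\mathcal S$.

If $[0,t]\subset\mathcal S$, this identifies $w_z$ on $[0,t]$, and $\lambda_1(\cdot\,;z)$ almost everywhere on the part of $[0,t]$ where $w_z>0$. Since $x_z=(1-w_z)y_z$, equation (4) identifies $\Lambda_{0z}$. The identity

$$
e^{-\Lambda_*(s;z)-\Lambda_0(s;z)}=\{1-w_z(s)\}P(T_2>s\mid Z=z)
$$

then identifies $\Lambda_*(\cdot\,;z)$. Formulas (1) and (2) use $\lambda_1(\cdot\,;z_2)$ only where $w_{z_1}>0$, and there $w_{z_2}>0$ by Assumption 3. This proves sufficiency.

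If $[0,t]\not\subset\mathcal S$, some open subinterval of $(0,t)$ is almost surely missed by $\mathcal V$. A tent function $f$ on this interval has $\mathcal I(f)=0$ and $\int_0^tf>0$. The first construction in Section B.4 then gives two members of $\mathcal P$ with the same observed law and different values of $\theta$. ∎

## B Proof of Theorem 2

In Sections B.1–B.3 and Appendix C, write $\mathcal F,\rho,\kappa$ for $\mathcal F_n,\rho_n,\kappa_n$, and put

$$
r=\rho+\kappa,\qquad \omega(s)=\{1+ns\ell(s)\}^{-1},\qquad \beta=\int_0^ts\,\omega(s)\,ds.
$$

Since $n\ge m/5$, rescaling gives $r\le\sqrt5(\rho_m+\kappa_m)$. Also $r\le t^2$. Using $\omega\ge(1+n\tau^2)^{-1}$, and splitting the integral for $\beta$ at $\kappa^{1/2}$, we get

$$
n^{-1}\lesssim\kappa^2,\qquad n^{-1}\lesssim\beta\le3\kappa/2. \tag{S1}
$$

### B.1 The weights and the pilot

Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathbb H_{\mathcal V}$. Let $\mathbb H$ be the Hilbert space of maps $\mathcal V\mapsto\alpha(\mathcal V)\in\mathbb H_{\mathcal V}$ with $\|\alpha\|_{\mathbb H}^2=E\|\alpha(\mathcal V)\|_2^2<\infty$. For $q\in L^2[0,\tau]$, let $\Pi q\in\mathbb H$ be the map $\mathcal V\mapsto\Pi_{\mathcal V}q$. The projection averages over gaps, so

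$$
\mathcal I(f)=\|\Pi f'\|_{\mathbb H}^2,\qquad \langle\alpha,\Pi q\rangle_{\mathbb H}=\langle E\alpha,q\rangle.
$$

Define $\Omega(\psi)=\sup_{f\in\mathcal F}\langle\psi,f'\rangle$. If $\psi(s)=\mu([s,t])$ for a signed measure $\mu$ on $(0,t]$, Fubini's theorem gives $\langle\psi,f'\rangle=\int f\,d\mu$ whenever $f(0)=0$. In particular, $\langle\psi,u_z\rangle=\int(1-x_z)\,d\mu$.

**Lemma 1.** *For each $\psi$, $\;E\{W_z(\psi)-\langle\psi,u_z\rangle\}^2\lesssim E\,\mathcal N(\psi)^2\lesssim\Omega(\psi)^2$.*

*Proof.* We have $u_z\le3B$. Given the schedules, the absolute bias of $W_z(\psi)$ is at most $3B\|\psi-n^{-1}\sum_i\widehat\alpha_i\|_1$, and its variance is at most $3Bn^{-2}\sum_i\|\widehat\alpha_i\|_2^2$. This gives the first inequality.

For the second, consider

$$
\langle\psi-E\alpha,q\rangle+n^{-1/2}\|\alpha\|_{\mathbb H}.
$$

This function is continuous and convex in $\alpha\in\mathbb H$. It is weakly continuous and affine in $q$ on the weakly compact convex set $\{|q|\le1\}\subset L^2$. The minimax theorem (Sion, 1958) therefore allows the infimum over $\alpha$ and the supremum over $q$ to be exchanged. The infimum over $\alpha$ equals $\langle\psi,q\rangle$ if $\|\Pi q\|_{\mathbb H}\le n^{-1/2}$, and $-\infty$ otherwise. Hence

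$$
\Omega(\psi)=\inf_{\alpha\in\mathbb H}\big\{\|\psi-E\alpha\|_1+n^{-1/2}\|\alpha\|_{\mathbb H}\big\}.
$$

For any $\alpha\in\mathbb H$, use $\alpha_i=\alpha(\mathcal V_i)$ in (6). Since $E\|\bar\alpha-E\alpha\|_1^2\le\tau\|\alpha\|_{\mathbb H}^2/n$, taking the infimum over $\alpha$ completes the proof. ∎

**Lemma 2.** *If $f\in\mathcal F$, then $|f|\in\mathcal F$. The envelope $h(s)=\sup_{f\in\mathcal F}f(s)$ satisfies $h\le(2\rho)^{1/2}$ on $[0,t]$ and $\int_0^th^2\lesssim\rho^{4/3}$.*

*Proof.* Let $f_1,\dots,f_J\in\mathcal F$. Over any interval, the squared increment of $\max_j|f_j|$ is at most the sum of the squared increments of the $f_j$. The same holds almost everywhere for derivatives. Thus $J^{-1/2}\max_j|f_j|\in\mathcal F$.

Let $a>0$, and take $J$ points $s_j\in[0,t]$, at least $a$ apart, with $h(s_j)>a$. Choose $f_j\in\mathcal F$ with $f_j(s_j)>a$. Then $s_j>a$ and $\int_{s_j-a}^{s_j}|f_j|\ge a^2/2$. These intervals do not overlap, so $J^{1/2}a^2/2\le\rho$.

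The case $J=1$ bounds $h$. A maximal such set of points shows that $\{s\le t:h(s)>a\}$ has measure at most $2aJ\le8\rho^2/a^3$. Therefore

$$
\int_0^th^2\le t\rho^{4/3}+\int_{\rho^{2/3}}^\infty16\rho^2a^{-2}\,da\lesssim\rho^{4/3}.\qquad∎
$$

We have $\Omega(1_{[0,s]})=h(s)$, and both $h$ and $x_z$ are Lipschitz. Projection onto a closed convex set containing $x_z$ does not increase the distance to $x_z$. Lemmas 1 and 2 thus give

$$
E\int_0^t|\widetilde x-x|^2\,ds\lesssim\rho^{4/3}+n^{-2}\lesssim r^{4/3}. \tag{S2}
$$

### B.2 The estimated drivers

We use the filtration generated by the schedules and by the full event and censoring histories in fold 1, including unobserved illness. Each $\widehat H_k$ has a compensator with density at most $B$. Write

$$
d(\widehat H_k-H_k)=dM_k+b_k\,ds,
$$

where $M_k$ is a martingale and $|b_k|\le B$.

For $D_z$ and $Q_z$, we have $d\langle M_k\rangle\le B\,ds/n$. Also $E\,b_k(s)^2\lesssim1/n$, because $b_k(s)$ is a centered average of bounded independent intensities.

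For $\Lambda_{1z}$, Markovness gives

$$
b_k(s)=-\frac{\lambda_1(s;z)}{1+s\overline Y(s)},\qquad d\langle M_k\rangle(s)\le\frac{Bs\,ds}{1+s\overline Y(s)}.
$$

Here $\overline Y(s)$ is binomial with success probability $\pi_z(s)\ge B^{-1}e^{-3B\tau}\ell(s)$. By Chebyshev's inequality, $P(\overline Y<n\pi_z/2)\le\min\{1,4/(n\pi_z)\}$. It follows that

$$
E\{1+s\overline Y(s)\}^{-1}\lesssim\omega(s),\qquad E\int_0^ts|b_k(s)|\,ds\lesssim\beta. \tag{S3}
$$

Since $(\int_0^t|b_k|)^2\le2B\int_0^ts|b_k|\,ds$, these bounds and (S1) show that all six drivers satisfy

$$
E\langle M_k\rangle(t)+E\Big(\int_0^t|b_k|\Big)^2\lesssim\beta,\qquad E\int_0^ts^2\,d\langle M_k\rangle\lesssim\kappa^2. \tag{S4}
$$

Let $\Phi(s)$ be the $F$-row of the matrix that propagates the linear equation $d\zeta=\sum_k\partial_\xi\varphi_k(\xi,x)\,\zeta\,dH_k$ from $s$ to $t$. Put $G_k(s)=\Phi(s)\varphi_k\{\xi(s),x(s)\}$. These functions are deterministic and bounded.

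At time zero, $y_z-x_z=0$ and $1-F-p=0$, so the coefficients of $d\Lambda_{1z}$ in (4) vanish. The true paths are Lipschitz. Hence

$$
|G_k(s)|\lesssim s\quad\text{when }H_k=\Lambda_{1z}. \tag{S5}
$$

**Lemma 3.** *$\Psi(\widehat H,x)-\Psi(H,x)=\sum_k\int_0^tG_k\,d(\widehat H_k-H_k)+R$, with $E|R|\lesssim\beta$. The left side has mean absolute value $\lesssim\kappa$.*

*Proof.* Let $\widehat\xi$ solve (5) with inputs $(\widehat H,x)$, and put $e=\widehat\xi-\xi$. Then

$$
de=\sum_k\{\varphi_k(\widehat\xi_-,x)-\varphi_k(\xi,x)\}\,dH_k+\sum_k\varphi_k(\widehat\xi_-,x)(dM_k+b_k\,ds).
$$

The inequalities of Gronwall and Doob, with (S4), give $E\sup_{s\le t}|e(s)|^2\lesssim\beta$.

Linearize the first sum around $\xi$, replace $\widehat\xi_-$ by $\xi$ in the second, and apply variation of constants. The remainder $R$ is a sum of terms of the forms

$$
\int_0^tO(|e|^2)\,ds,\qquad\int_0^tO(|e|)\,b_k\,ds,\qquad\int_0^ta_k\,dM_k,
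$$

where $a_k$ is predictable and $|a_k|\lesssim|e_-|$. The first two have mean absolute value $\lesssim\beta$ by Cauchy–Schwarz. For the third, Lenglart's inequality gives

$$
E\Big|\int_0^t a_k\,dM_k\Big|\le3E\Big(\int_0^t a_k^2\,d\langle M_k\rangle\Big)^{1/2}\lesssim E\big\{\sup|e|\,\langle M_k\rangle(t)^{1/2}\big\}\lesssim\beta.
$$

The leading terms have mean absolute value $\lesssim n^{-1/2}$ for $D_z$ and $Q_z$. For $\Lambda_{1z}$ the bound is $\kappa+\beta$, by (S3)–(S5). Now apply (S1). ∎

**Lemma 4.** *For every deterministic measurable function $c$ with $|c|\le1$,*

$$
E\sup_{f\in\mathcal F}\Big|\int_0^tfc\,d(\widehat H_k-H_k)\Big|\lesssim r^{3/4}\beta^{1/4}.
$$

*In particular, $E\sup_{f\in\mathcal F}\int_0^t|f|\,d\widehat H_k\lesssim r$.*

*Proof.* By Lemma 2 and (S4), the drift contributes $\lesssim(\rho\beta)^{1/2}$.

For the martingale part, put $M=\int c\,dM_k$ and $\varepsilon=r^{1/2}$. Let $A_j=(j\varepsilon,(j+1)\varepsilon]\cap(0,t]$ for $0\le j<t/\varepsilon$, and let $\sigma_j^2=E\langle M\rangle(A_j)$. By (S4),

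$$
\sum_j\sigma_j^2\lesssim\beta,\qquad\sum_j(j\varepsilon)^2\sigma_j^2\lesssim\kappa^2.
$$

Let $f\in\mathcal F$ and $j\ge1$. On the interval of length $|f(j\varepsilon)|/2$ ending at $j\varepsilon$, we have $|f|\ge|f(j\varepsilon)|/2$. This length is less than $\varepsilon$ by Lemma 2, so the intervals are disjoint and $\sum_jf(j\varepsilon)^2\le4\rho$. Moreover,

$$
\int_{A_j}f\,dM=f(j\varepsilon)M(A_j)+\int_{A_j}f'(v)\,M\{A_j\cap(v,t]\}\,dv.
$$

Summing over $j$ and using $|f'|\le1$, we obtain, for any integer $J\ge1$,

$$
E\sup_{f\in\mathcal F}\Big|\int_0^t f\,dM\Big|\lesssim(\rho\beta)^{1/2}+\varepsilon\sum_j\sigma_j\lesssim(\rho\beta)^{1/2}+\varepsilon(J\beta)^{1/2}+\kappa J^{-1/2}.
$$

The last step applies Cauchy–Schwarz separately to $j<J$ and $j\ge J$. Take $J=\lceil(r/\beta)^{1/2}\rceil$ and use $\beta\lesssim r$.

The second claim follows with $c=1$, since $|f|\in\mathcal F$ and $\int_0^t|f|\,dH_k\le B\rho$. ∎

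### B.3 Upper bound

Put $\widehat H_\bullet=\sum_k\widehat H_k$ and $\mathcal E=\{\widehat H_\bullet(t)\le6(B\tau+1)\}$. By (S4) and Chebyshev's inequality, $P(\mathcal E^c)\lesssim\beta$.

Let $\xi^a$ solve (5) with inputs $\widehat H$ and $\widetilde x+a(x-\widetilde x)$, for $0\le a\le1$. Differentiate the recursion twice in $a$. On $\mathcal E$, the discrete Gronwall inequality gives

$$
\sup_{s\le t}|\partial_a\xi^a|\lesssim\int_0^t|x-\widetilde x|\,d\widehat H_\bullet,\qquad
\sup_{s\le t}|\partial_a^2\xi^a|\lesssim\int_0^t\big(|\partial_a\xi^a_-|^2+|x-\widetilde x|^2\big)\,d\widehat H_\bullet. \tag{S6}
$$

By Taylor's formula, the error of (7) equals

$$
\{\Psi(\widehat H,x)-\Psi(H,x)\}-\sum_z\{W_z(\widehat\psi_z)-\langle\widehat\psi_z,u_z\rangle\}+R', \tag{S7}
$$

where $|R'|\lesssim\int_0^t|x-\widetilde x|^2\,d\widehat H_\bullet$ on $\mathcal E$, by (S6) and Cauchy–Schwarz. Folds 1 and 2 are independent, and the compensator of $\widehat H_\bullet$ has bounded density. Thus (S2) gives $E|R'|1_{\mathcal E}\lesssim r^{4/3}\lesssim r$. Lemma 3 bounds the first term of (S7).

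For the middle term, write $\widetilde\xi=\xi^0$. The chain rule gives

$$
d\widehat\mu_z=\sum_k\widehat c_{zk}\,d\widehat H_k,\qquad \widehat c_{zk}(s)=\widehat\Phi(s)\,\partial_{x_z}\varphi_k\{\widetilde\xi(s^-),\widetilde x(s)\}.
$$

Here $\widehat\Phi(s)$ is the $F$-row of the time-ordered product, over $(s,t]$, of the matrices $\mathrm{Id}+\sum_k\partial_\xi\varphi_k(\widetilde\xi_-,\widetilde x)\,d\widehat H_k$. On $\mathcal E$ the functions $\widehat c_{zk}$ are bounded, so

$$
\Omega(\widehat\psi_z)\lesssim\sum_k\sup_{f\in\mathcal F}\int_0^t|f|\,d\widehat H_k.
$$

Apply Lemma 1 conditionally on folds 1 and 2, and then Lemma 4. The middle term of (S7), restricted to $\mathcal E$, has mean absolute value $\lesssim r$.

Truncation does not increase the error, and it limits the contribution of $\mathcal E^c$ to a multiple of $\beta$. Averaging over orderings and taking differences proves the upper bound.

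### B.4 Lower bound

We use Le Cam's two-point bound with Pinsker's inequality. If two sample laws have Kullback–Leibler (KL) divergence at most $1/2$, the minimax absolute error is at least a quarter of the difference between their values of $\theta$. We also use that KL divergence is at most $\chi^2$ divergence.

Let $z_1\ne z_2$, and take the censoring hazard to be zero. Each construction compares $\eta=0$ with a small constant $\eta>0$ that depends only on $\tau$. In both, the law of $T_2$ in each arm is free of $\eta$, and so is $F(t;z,z)=P(T_2\le t\mid Z=z)$. It therefore suffices to separate the values of $F(t;z_1,z_2)$.

**First construction.** Take $f\in\mathcal F_m$ with $f\ge0$. In arm $z_2$, let $(\lambda_*,\lambda_0,\lambda_1)=(1,1,2)$. In arm $z_1$, let $\lambda_0=\lambda_1=1$ and

$$
e^{-\Lambda_*(s)}=S_\eta(s):=e^{-s}-\eta f(s).
$$

For small $\eta$ we have $\lambda_*\in[1/2,2]$, so these laws belong to $\mathcal P$.

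Arm $z_1$ can be generated from a unit exponential $T_2$ and an independent time $T$ with survival function $S_\eta$, by setting $T_1=T$ when $T<T_2$. The data are a function of $\mathcal V$, $T_2$ and $(I\{T\le v\})_{v\in\mathcal V}$. Given $\mathcal V$, with $\bar v=\max\mathcal V$, the $\chi^2$ divergence for the last component is

$$
\eta^2\Big[\int_{\mathcal V}f'(s)^2e^s\,ds+\sum_{\text{gaps}}\frac{\{f(v')-f(v)\}^2}{e^{-v}-e^{-v'}}+f(\bar v)^2e^{\bar v}\Big]\lesssim\eta^2\|\Pi_{\mathcal V}f'\|_2^2.
$$

Here we used $f(\bar v)=\int\Pi_{\mathcal V}f'$. The KL divergence of the sample is therefore $\lesssim\eta^2m\,\mathcal I(f)\le\eta^2$, and it is zero when $\mathcal I(f)=0$.

Formulas (1) and (2) give, respectively,

$$
F=1-\exp\Big\{-t-\int_0^t(1-S_\eta)\Big\},\qquad F=1-e^{-t}+\int_0^t\{1-S_\eta(s)\}e^{s-2t}\,ds.
$$

Both increase by at least a constant multiple of $\eta\int_0^tf$. Since $\mathcal F_m$ is closed under absolute values, the risk is $\gtrsim\rho_m$.

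**Second construction.** Let $\omega_m(s)=\{1+ms\ell(s)\}^{-1}$ and $\vartheta(s)=s^2\omega_m(s)I\{s\le t\}/\kappa_m$. As $\omega_m$ is nonincreasing, $\kappa_m^2\ge\omega_m(s)s^4/4$ for $s\le t$. Hence

$$
0\le\vartheta\le2,\qquad\int_0^ts\,\vartheta(s)\,ds=\kappa_m,\qquad m\int_0^t\ell\,\vartheta^2\le1.
$$

In arm $z_1$, let $(\lambda_*,\lambda_0,\lambda_1)=(3,1,1)$. In arm $z_2$, let

$$
\lambda_*=1+\eta(e^s-1)\vartheta,\qquad\lambda_0=1-\eta(e^s-1)\vartheta,\qquad\lambda_1=1+\eta\vartheta.
$$

These laws belong to $\mathcal P$ for small $\eta$. The forward equations show that, for every $\eta$, the probabilities of being alive and healthy, and alive and ill, in arm $z_2$ are

$$
p_0(s)=e^{-2s},\qquad p_1(s)=(e^s-1)e^{-2s}\le s.
$$

To bound the divergence, add $\tau$ to the schedule. This only adds information and does not change $L$. Given $\mathcal V$, Markovness and the chain rule split the KL divergence into contributions from monitored intervals and gaps.

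On a monitored interval, each transition contributes the integral of $\lambda\log\lambda-\lambda+1\le(\lambda-1)^2$ against the probability of its starting state. The total is at most

$$
\eta^2\int\{2(e^s-1)^2p_0+p_1\}\vartheta^2\lesssim\eta^2\int s\,\vartheta^2=\eta^2\int L\,\vartheta^2.
$$

On a gap $(v,v')$, the observation is a death time in $(v,v']$ or the state at $v'$. Let $\nu_0^\eta$ and $\nu_1^\eta$ be its laws for a subject who is healthy or ill at $v$. Ill subjects contribute at most $p_1(v)\eta^2\int_v^{v'}\vartheta^2$.

For healthy subjects, note that $p_0(v)\nu_0^\eta+p_1(v)\nu_1^\eta$ has death density $e^{-s}$ and masses $p_0(v')$ and $p_1(v')$. It is free of $\eta$, so

$$
\nu_0^\eta-\nu_0^0=-(e^v-1)(\nu_1^\eta-\nu_1^0).
$$

Put $a=\int_v^{v'}\vartheta$. The measure $|\nu_1^\eta-\nu_1^0|$ has no mass at "healthy", mass at most $\eta a$ at "ill", and death density $\lesssim\eta\{\vartheta(s)+a\}$. The measure $\nu_0^0$ has mass $\gtrsim v'-v$ at "ill" and death density at least $e^{-\tau}$. Since $a^2\le(v'-v)\int_v^{v'}\vartheta^2$,

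$$
\chi^2(\nu_0^\eta,\nu_0^0)\lesssim\eta^2v^2\Big\{\frac{a^2}{v'-v}+\int_v^{v'}(\vartheta+a)^2\Big\}\lesssim\eta^2v\int_v^{v'}\vartheta^2.
$$

On the gap, $L=v$. Summing the contributions and averaging over $\mathcal V$, the KL divergence of the sample is $\lesssim\eta^2m\int\ell\vartheta^2\le\eta^2$.

It remains to separate the estimands. Let $\phi$ be the odds of illness among survivors in arm $z_1$ for Decomposition 1, and in the counterfactual process (2) for Decomposition 2. In both cases the counterfactual death hazard is $(\lambda_0+\phi\lambda_1)/(1+\phi)$, with hazards from arm $z_2$. Thus

$$
-\log(1-F)=t+\eta\int_0^t\vartheta(s)\frac{\phi(s)-(e^s-1)}{1+\phi(s)}\,ds.
$$

We have $\phi(0)=0$. The forward equations give $\phi'=3+3\phi$ in the first case and $\phi'=3+(3-\eta e^s\vartheta)\phi$ in the second. For small $\eta$, it follows that $3+\phi\le\phi'\le3+3\phi$. Hence $\phi\ge3(e^s-1)$ and $1+\phi\le e^{3s}$.

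The integral is therefore at least $2e^{-3\tau}\kappa_m$, and the risk is $\gtrsim\kappa_m$. The two constructions together prove the lower bound. ∎

## C Proof of Theorem 3

### C.1 The conditions

By rescaling, $m^{1/2}\rho_m$ is the supremum of $\int_0^t|f|$ over $f(0)=0$, $|f'|\le m^{1/2}$ and $\mathcal I(f)\le1$. It increases to the best constant in (a), which may be infinite. By monotone convergence, $m\kappa_m^2$ increases to $\int_0^ts^2/\ell(s)\,ds$. The equivalence now follows from Theorem 2.

Assume (a) and (b) from here on, so that $r=O(n^{-1/2})$. For $\varepsilon=cn^{-1/4}$,

$$
n^{1/2}\beta\le\frac{c^2}2+c^{-2}\int_\varepsilon^t\frac{\varepsilon^2}{\ell(s)}\,ds.
$$

The integral tends to zero by dominated convergence and (b). As $c>0$ is arbitrary, $\beta=o(n^{-1/2})$. Hence $P(\mathcal E)\to1$, and the remainders $R$ and $R'$ are $o_p(n^{-1/2})$.

### C.2 Contribution of the drivers

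The terms for $D_z$ and $Q_z$ in Lemma 3 are already centered averages. For $H_k=\Lambda_{1z}$, the drift is $O_p(\beta)$ by (S3) and (S5).

In the martingale term, replace $(\overline Y+1/s)^{-1}$ by $(n\pi_z)^{-1}$. The resulting error, multiplied by $n^{1/2}$, has variance

$$
\int_0^tG_k(s)^2\lambda_1(s;z)\,E\Big[\frac{\overline Y}n\Big(\frac n{\overline Y+1/s}-\frac1{\pi_z}\Big)^2\Big]ds.
$$

By (S3), the expectation is $\lesssim1/\ell(s)$. It also tends to zero for each $s>0$. Indeed, $\pi_z(s)>0$ by (b). On $\{\overline Y\ge n\pi_z/2\}$ the variable is bounded and converges to zero in probability. On the complement it is $O(n)$, and the complement has exponentially small probability. By (S5), (b) and dominated convergence, the variance tends to zero.

### C.3 Convergence of the weights

Define

$$
c_{zk}=\Phi\,\partial_{x_z}\varphi_k(\xi,x),\qquad d\mu_z=\sum_kc_{zk}\,dH_k,\qquad\psi_z(s)=\mu_z([s,t]).
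$$

By (S2) and the Lipschitz bound, $\widetilde x\to x$ uniformly in probability. By (S4), the same holds for $\widehat H\to H$. By (S6) and the proof of Lemma 3, it also holds for $\widetilde\xi\to\xi$.

Integration by parts then shows that $\sum_k\int_0^\cdot\partial_\xi\varphi_k(\widetilde\xi_-,\widetilde x)\,d\widehat H_k$ converges uniformly to its population version. Its variation is bounded on $\mathcal E$. Product integration is continuous in the supremum norm on sets of uniformly bounded variation (Gill and Johansen, 1990). Thus $\sup|\widehat c_{zk}-c_{zk}|=o_p(1)$.

We now drop the subscript $z$. Lemma 4 gives

$$
\Omega(\widehat\psi-\psi)\le\sum_k\Big\{\sup|\widehat c_k-c_k|\,\sup_{f\in\mathcal F}\int_0^t|f|\,d\widehat H_k+\sup_{f\in\mathcal F}\Big|\int_0^t fc_k\,d(\widehat H_k-H_k)\Big|\Big\}=o_p(n^{-1/2}).
$$

By Lemma 1, applied conditionally on folds 1 and 2, $n^{1/2}\mathcal N(\widehat\psi-\psi)=o_p(1)$. Every $f$ with $f(0)=0$ and $|f'|\le(1+n\tau)^{-1/2}$ belongs to $\mathcal F$, so also $\|\widehat\psi-\psi\|_1=o_p(1)$.

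The measure $\mu$ has a bounded density. By (a), $|\langle\psi,q\rangle|\lesssim\|\Pi q\|_{\mathbb H}$ for all bounded $q$. The Riesz representation theorem gives an element $\alpha^\circ$ in the closure of $\Pi(L^\infty)$ with $E\alpha^\circ=\psi$. In fold 3, put

$$
\alpha_i^\circ=\alpha^\circ(\mathcal V_i),\qquad\zeta_n=n^{1/2}(\bar\alpha^\circ-\psi).
$$

We claim that $\mathcal N(\zeta_n)=o_p(1)$. Let $Aq=E\,\Pi_{\mathcal V}q$, a bounded self-adjoint operator. If $Aq=0$, then $\Pi_{\mathcal V}q=0$ almost surely, so $\alpha^\circ(\mathcal V)$ is almost surely orthogonal to $q$. By separability, $\alpha^\circ(\mathcal V)$ lies almost surely in $(\ker A)^\perp$, which is the closure of the range of $A$. The central limit theorem in Hilbert space makes $\zeta_n$ tight in this subspace.

Next, $\mathcal N$ is a seminorm bounded by $\tau^{1/2}\|\cdot\|_2$. Choosing $\alpha_i=\Pi_{\mathcal V_i}q$ in (6) shows that $\mathcal N(Aq)=o_p(1)$ for each $q$. By approximation with finite nets, $\mathcal N\to0$ in probability uniformly on compact subsets of $(\ker A)^\perp$. This proves the claim.

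Write $\langle\alpha,\alpha'\rangle_n=n^{-1}\sum_i\langle\alpha_i,\alpha_i'\rangle$, with norm $\|\cdot\|_n$. The triangle inequality and the law of large numbers give

$$
n^{1/2}\mathcal N(\widehat\psi)\le n^{1/2}\mathcal N(\bar\alpha^\circ)+o_p(1)\le\|\alpha^\circ\|_n+o_p(1)=\|\alpha^\circ\|_{\mathbb H}+o_p(1).
$$

Let $\widehat\alpha$ be the minimizer in (6) for $\widehat\psi$, and let $\widehat a=n^{-1}\sum_i\widehat\alpha_i$. The last display implies $\|\widehat\alpha\|_n=O_p(1)$ and $\|\widehat a-\widehat\psi\|_1=o_p(1)$. For bounded $q$, therefore,

$$
\langle\widehat\alpha,\Pi q\rangle_n=\langle\widehat a,q\rangle\xrightarrow{p}\langle\psi,q\rangle=\langle\alpha^\circ,\Pi q\rangle_{\mathbb H}.
$$

Approximating $\alpha^\circ$ by $\Pi q$ in $\mathbb H$, and using the law of large numbers for $\|\alpha^\circ-\Pi q\|_n$, gives $\langle\widehat\alpha,\alpha^\circ\rangle_n\to\|\alpha^\circ\|_{\mathbb H}^2$ in probability. Consequently,

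$$
n\|\widehat\psi-\widehat a\|_1^2+\|\widehat\alpha-\alpha^\circ\|_n^2=n\,\mathcal N(\widehat\psi)^2-2\langle\widehat\alpha,\alpha^\circ\rangle_n+\|\alpha^\circ\|_n^2\le o_p(1).
$$

The first term on the left controls the bias of $W(\widehat\psi)$. The second controls the variance of the error made by replacing $\widehat\alpha$ with $\alpha^\circ$. Chebyshev's inequality, conditional on folds 1 and 2 and all schedules, yields

$$
W(\widehat\psi)-\langle\widehat\psi,u\rangle=\frac1n\sum_i\{\alpha_i^\circ(U_i)-\langle\alpha_i^\circ,u\rangle\}+o_p(n^{-1/2}).
$$

### C.4 The influence function

Write $G_{Dz},G_{Qz},G_{1z}$ for the functions $G_k$ attached to $D_z,Q_z,\Lambda_{1z}$. Define

$$
\begin{aligned}
\chi_z(O)={}&I\{X\le t\}\{\delta G_{Dz}(X)+(1-\delta)G_{Qz}(X)\}-\int_0^t(G_{Dz}\,dD_z+G_{Qz}\,dQ_z)\\
&+\int_0^t\frac{G_{1z}}{\pi_z}\,(dN-Y\,d\Lambda_{1z})-\big\{\alpha_z^\circ(\mathcal V)(U)-\langle\alpha_z^\circ(\mathcal V),u_z\rangle\big\}.
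\end{aligned} \tag{S8}
$$

This has mean zero in arm $z$. Its variance is finite by (S5), (b) and $\alpha_z^\circ\in\mathbb H$.

Insert the expansions of Sections C.2 and C.3 into (S7). Truncation is inactive with probability tending to one. Over the three cyclic orderings, each fold serves once as fold 1 and once as fold 3. Averaging gives the stated expansion, since at most two subjects per arm are unused.

Conditions (a) and (b) at $t$ imply the same conditions at earlier times. Joint normality follows from the multivariate central limit theorem. ∎

## D Proof of Corollary 1 and Remark 1

(i) Here $\mathcal I(f)=\int_0^\tau f'^2$ and $\ell(s)=s$. Condition (a) follows from Cauchy–Schwarz, and (b) is immediate.

(ii) Here $\mathcal I(f)=\int_0^\tau f(s)^2g(s)s^{-1}\,ds$ and $\ell(s)=\int_0^svg(v)\,dv$. If $\int_0^ts/g(s)\,ds<\infty$, Cauchy–Schwarz gives (a).

Conversely, (a) extends by bounded almost everywhere approximation to bounded measurable functions that vanish near zero. Take $f=\min\{s/g(s),J\}\,1_{[1/J,t]}$. Then $\int f^2g/s\le\int f$, so $\int f\le c^2$. Letting $J\to\infty$ proves the equivalence.

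If $g\asymp s^\gamma$, then $\ell\asymp s^{\gamma+2}$. Put $\varepsilon=m^{-1/(\gamma+3)}$. For large $m$,

$$
\kappa_m^2\asymp\varepsilon^4+m^{-1}\int_\varepsilon^ts^{-\gamma}\,ds,\qquad
\rho_m\le\frac{\varepsilon^2}2+\Big\{m^{-1}\int_\varepsilon^t\frac s{g(s)}\,ds\Big\}^{1/2}\lesssim\kappa_m.
$$

The three rates follow from Theorem 2.

(iii) Suppose the visits after entry are confined to $J$ fixed dates. Let $f(s)$ be the distance from $s$ to the nearest of these dates or zero. Then $\mathcal I(f)=0$. The dates cut $[0,t]$ into at most $J+1$ pieces, so $\int_0^tf\ge t^2/\{4(J+1)\}$. Together with $\kappa_m\gtrsim m^{-1/2}$, this gives the lower bound.

For the common grid, every $f\in\mathcal F_m$ satisfies $|f|\le(\tau/m)^{1/2}$ at the grid points. Hence $\rho_m\lesssim m^{-1/2}+J^{-1}$. Also $\ell(s)\ge s/2$ for $s>\tau/J$, so $\kappa_m^2\lesssim J^{-4}+m^{-1}$. This gives the upper bound.

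For Remark 1, let $V$ be uniform on $(0,\tau)$ and fix $s\in(0,\tau)$. For a small constant $c$ and large $m$, the tent of height $cm^{-1/3}$ and unit slope centered at $s$ belongs to $\mathcal F_m$. The first construction in Section B.4 then changes $\Lambda_*(s;z_1)$ by order $m^{-1/3}$ while keeping the KL divergence below $1/2$. ∎
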